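\documentclass[conference,twocolumn,10pt]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sfm}{\mathsf{M}}

\title{Generating Probability Distributions Exactly\\ by ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which probability distributions can a ReLU network produce from uniform noise without any error, and at what cost? This paper answers the first question in every dimension, singular distributions included. A distribution can be produced if and only if it is piecewise polynomial on a simplicial complex and satisfies a local sign condition and a connectivity condition. The least number of inputs is then the largest value of dimension plus degree over the pieces. Dropping connectivity gives precisely the distributions that networks of bounded size approximate arbitrarily well. As for the cost, we show that in fixed dimensions a connected mixture of $M$ simplex splines takes $O(\sqrt M)$ neurons, and that this order is optimal. The $n$-tiled histograms on $[0,1]^d$ are generated exactly from $d$ inputs by $\Theta(n^{d/2})$ neurons, with absolute constants.
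\end{abstract}

\section{Introduction}\label{sec:intro}

The functions computed by ReLU networks have a short description: they are the continuous piecewise affine functions \cite{ABMM}. A generative network is judged by a different object. It receives random seeds, and only the distribution of its output matters. We know of no comparable description of these distributions.

Two questions therefore arise. Which targets can be reached from uniform seeds? How many seeds and neurons does this take? Most earlier work allows an error $\epsilon$ in Wasserstein distance. Bailey and Telgarsky \cite{BT} studied uniform targets whose dimension exceeds the number of seeds. Perekrestenko et al.\ \cite{PSB,PEB} approximated \emph{$n$-tiled histograms} from one seed. Mukherjee, Tchamkerten and Yousefi \cite{MTY} lowered the size for planar histograms to $O(n^{3/2}+ns)$, where $s=\log(2+\frac1{n\epsilon})$. Rates for general targets appear in \cite{YLW,HPWL}. All these size bounds diverge as $\epsilon\to0$.

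Less is known about exact generation. With one seed and one output, the distributions obtained are histograms with unequal tiles and atoms \cite{PEB}. Henriques and Pak \cite{HP} proved that convex polytopes of equal volume are related by a volume-preserving piecewise affine map, and extended this to piecewise linear manifolds. This is the closest result for piecewise constant densities, and it gives no bound on the network size. On the negative side, the number of seeds cannot be smaller than the dimension of the target \cite{YLW}, and the support must be connected (see, e.g., \cite{TIDM}).

Here we give necessary and sufficient conditions for exact generation, for every number of seeds and every output dimension (Theorem~\ref{th:main}). Two of the conditions also decide whether the size needed for error $\epsilon$ stays bounded as $\epsilon\to0$ (Theorem~\ref{th:bounded}). The answer is sensitive to the zeros of the density. On the unit square, the density proportional to $x^2+xy^2+y^4$ is generated exactly from six seeds and no fewer. The density proportional to $x^2-xy^2+y^4$ lies within constant factors of it, yet no number of seeds generates it.

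We also find the optimal order of the number of neurons (Theorems~\ref{th:size}--\ref{th:conv}). For the planar histograms of \cite{MTY}, a second seed brings the error to zero, the depth to three, and the size to $\Theta(n)$; see Table~\ref{tab:comp}.

The proofs have three ingredients. The first describes the polynomials whose Bernstein coefficients become nonnegative after a subdivision. Strictly positive polynomials have this property \cite{Leroy}, while some nonnegative ones do not \cite{Sloth}. Our criterion uses minimal monomials, as does the criterion of Castle, Powers and Reznick \cite{CPR} for raising the degree on a fixed simplex. The second ingredient sweeps out the target along one seed. It cuts the seed space as in the tent-pitching method of mesh generation \cite{US}. The third extends to these sweeps the square-root saving for univariate splines that is due to \cite{DDFHP} and was brought to distribution approximation in \cite{MTY}.

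Section~\ref{sec:prelims} contains the definitions and the main results. Section~\ref{sec:ach} builds the networks. Section~\ref{sec:conv} shows that the conditions are necessary and bounds the size from below. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelims}

We use the network model of \cite{MTY}, with unrestricted real weights.

\begin{definition}
A ReLU network of depth $L$ is a map
$$
\phi=\sfm_L\circ\relu\circ\sfm_{L-1}\circ\cdots\circ\relu\circ\sfm_1,
$$
where each $\sfm_i:\real^{m_{i-1}}\to\real^{m_i}$ is affine and $\relu$ takes the positive part of each coordinate. Its size is $N=m_1+\cdots+m_L$.
\end{definition}

Write $k=m_0\geq1$ and $d=m_L$. Let $U_k$ be the uniform distribution on $[0,1]^k$, and $\phi\#U_k$ its image under $\phi$. We say that $\phi$ \emph{generates $P$ from $k$ seeds} if $\phi\#U_k=P$.

All simplicial complexes are finite and geometric. A \emph{facet} is a face of codimension one. For a simplex $\sigma$, let $\vol_\sigma$ be the Lebesgue measure of dimension $\dim\sigma$ on $\sigma$. If $\sigma$ is a point, this is a unit mass.

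\begin{definition}\label{def:poly}
A distribution $P$ on $\real^d$ is \emph{polyhedral} if
\begin{equation}
P=\sum_{\sigma\in\cK}p_\sigma\,\vol_\sigma,\label{eq:pres}
\end{equation}
where $\cK$ is a simplicial complex and each $p_\sigma$ is a polynomial on the affine hull of $\sigma$, nonnegative on $\sigma$. A simplex is \emph{charged} if $p_\sigma\neq0$. We call \eqref{eq:pres} a \emph{presentation} if every maximal simplex is charged, and no nonzero $p_\sigma$ vanishes on a hyperplane of the affine hull that meets the relative interior of $\sigma$.
\end{definition}

If $\tau$ belongs to a subdivision of $\cK$, its \emph{carrier} is the smallest $\sigma\in\cK$ containing it. Formula \eqref{eq:pres} holds on the subdivision, with $p_\tau=p_\sigma$ if $\dim\tau=\dim\sigma$ and $p_\tau=0$ otherwise. Every polyhedral distribution has a presentation: discard the simplices that are not faces of charged ones, and subdivide along the zero sets of the affine factors of the $p_\sigma$.

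\begin{definition}\label{def:flag}
Let $\sigma$ be an $e$-simplex, and identify its affine hull with $\real^e$. A \emph{flag} is a map
$$
\chi(t)=x+t_1v_1+t_1t_2v_2+\cdots+t_1\cdots t_ev_e,
$$
where $x\in\real^e$ and $v_1,\ldots,v_e$ is a basis. It \emph{enters} $\sigma$ if $\chi([0,\delta]^e)\subseteq\sigma$ for some $\delta>0$. A monomial occurring in a polynomial is \emph{minimal} if no other monomial occurring there divides it. A polynomial $p$ is \emph{flag-positive} on $\sigma$ if, for each flag $\chi$ entering $\sigma$, all minimal monomials of $p\circ\chi$ have positive coefficients.
\end{definition}

The condition holds automatically when $p(x)>0$, so it concerns only the zeros of $p$. For $e\leq1$, it just says that $p\geq0$ on $\sigma$.

Given a presentation, let $G(\cK)$ be the graph whose vertices are the simplices of $\cK$. Join $\sigma$ to its facet $\gamma$ whenever $p_\sigma$ is not identically zero on $\gamma$. Our main result is the following.

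\begin{theorem}\label{th:main}
Every distribution generated by a ReLU network is polyhedral. Let $P$ be polyhedral, and fix any presentation of it. Then $P$ is generated from $k$ seeds if and only if the following hold.

\emph{(C1)} $\dim\sigma+\deg p_\sigma\leq k$ for every charged $\sigma$.

\emph{(C2)} $p_\sigma$ is flag-positive on $\sigma$ for every charged $\sigma$.

\emph{(C3)} All charged simplices lie in one component of $G(\cK)$.
\end{theorem}

Only (C1) involves $k$. Hence, if $P$ can be generated and is not a point mass, the least number of seeds is exactly the maximum of $\dim\sigma+\deg p_\sigma$ over the charged simplices.

\begin{theorem}\label{th:bounded}
Fix $k$ and a distribution $P$ on $\real^d$. Measure the error in Wasserstein distance or in total variation. Networks with $k$ seeds approximate $P$ within every $\epsilon>0$, with a size bounded independently of $\epsilon$, if and only if $P$ is polyhedral and satisfies \emph{(C1)} and \emph{(C2)}.
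\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{c|c|c}
Target & Exact & Bounded size\\
\hline\hline
$1-x^2$ on $[-1,1]$ & $k\geq3$ & $k\geq3$\\
$x^2$ on $[-1,1]$ & no $k$ & $k\geq3$\\
$x^2+y^2$ on $[-1,1]^2$ & $k\geq4$ & $k\geq4$\\
$U_2$ mixed with an atom & no $k$ & $k\geq2$\\
$x^2+xy^2+y^4$ on $[0,1]^2$ & $k\geq6$ & $k\geq6$\\
$x^2-xy^2+y^4$ on $[0,1]^2$ & no $k$ & no $k$
\end{tabular}
\caption{Numbers of seeds allowed by Theorems~\ref{th:main} and~\ref{th:bounded}. Densities are given up to normalisation.}
\label{tab:ex}
\end{table}

\begin{remark}
Consider a piecewise polynomial density of degree $r$ on a convex $d$-dimensional polytope, bounded away from zero. It satisfies (C2) and (C3), so it needs exactly $d+r$ seeds. Table~\ref{tab:ex} gives examples with zeros or atoms. In its last row, the flag $\chi(t)=(t_1t_2,t_1)$ gives $t_1^2t_2^2-t_1^3t_2+t_1^4$. All three monomials are minimal, so (C2) fails. In the other rows, (C2) follows from Lemma~\ref{lem:flag} below.
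\end{remark}

To count neurons, we use simplex splines \cite{Mic}.

\begin{definition}
Let $X=\{x_0,\ldots,x_k\}$ be a multiset of $k+1$ points of $\real^d$. The \emph{simplex spline} $S_X$ is the distribution of $\sum_i\lambda_ix_i$, where $\lambda$ is uniform on the standard $k$-simplex. A \emph{$k$-mixture} with $M$ terms is a distribution $\sum_{j=1}^Mw_jS_{X_j}$ with all $w_j>0$. Two terms are \emph{adjacent} if their multisets have $k$ points in common, counted with multiplicity. The mixture is \emph{connected} if its adjacency graph is connected.
\end{definition}

Suppose that $X$ consists of the vertices of a simplex $\tau$, with multiplicities $a_i+1\geq1$. By the aggregation property of Dirichlet distributions,
\begin{equation}
S_X=\mathrm{const}\cdot\prod_i\lambda_i^{a_i}\,\vol_\tau,\qquad\sum_ia_i=k-\dim\tau,\label{eq:dir}
\end{equation}
where the $\lambda_i$ are now the barycentric coordinates of $\tau$.

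The proof of Theorem~\ref{th:main} shows that the distributions generated from $k$ seeds are exactly the connected $k$-mixtures. The next result therefore covers all of them. Implied constants are absolute unless stated otherwise.

\begin{theorem}\label{th:size}
A connected $k$-mixture on $\real^d$ with $M$ terms is generated from $k$ seeds by a network of depth $3+O(\log k)$ and size
$$
O\bigl(k\sqrt{dM}+kd+k\log k\bigr).
$$
If $k\leq2$, it is also generated by a network of depth $2$.
\end{theorem}

Let $\cE[0,1]_n^d$ denote the $n$-tiled histograms. These are the densities on $[0,1]^d$ that are positive and constant on each cell of the grid of side $1/n$. By (C1), they need $d$ seeds. Let $N^*(n,d)$ be the least size that suffices to generate each of them from $d$ seeds. Let $N^*(n,d,L)$ be the same quantity for depth at most $L$.

\begin{theorem}\label{th:hist}
For all $n\geq2$ and $d\geq1$,
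$$
N^*(n,d)=\Theta(n^{d/2}).
$$
Moreover, $N^*(n,d,2)\leq6n^d+2d$ and $N^*(n,d,3)=O(dn^{d/2})$. For fixed $d$, these two bounds also have the optimal order.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c}
Construction & Seeds & Error & Size & Depth\\
\hline\hline
\cite{PSB} & 1 & $\epsilon$ & $O(n^2+ns)$ & $O(s)$\\
\cite{MTY} & 1 & $\epsilon$ & $O(n^{3/2}+ns)$ & $O(ns)$\\
\hline
Theorem~\ref{th:hist} & 2 & 0 & $\Theta(n^2)$ & 2\\
Theorem~\ref{th:hist} & 2 & 0 & $\Theta(n)$ & 3
\end{tabular}
\caption{Networks for $\cE[0,1]_n^2$, with $s=\log(2+\frac1{n\epsilon})$. By Theorem~\ref{th:bounded}, a size independent of $\epsilon$ requires the second seed.}
\label{tab:comp}
\end{table}

We shall use three standard facts of piecewise linear topology; see \cite[Ch.~2]{RS} for the first two.

(F1) Given finitely many simplices inside the union of a complex, the complex has a subdivision in which each of them is a union of simplices.

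(F2) A continuous piecewise affine map between the unions of two complexes becomes simplicial after both are suitably subdivided. That is, it maps each simplex affinely onto a simplex, taking vertices to vertices.

(F3) In a triangulation of a convex polytope, any two full-dimensional simplices are joined by a chain of such simplices in which neighbours share a facet.

\section{The Achievability Part: Sufficiency and Upper Bounds}\label{sec:ach}

We proceed in three steps. We first write the target as a connected mixture. We then turn the mixture into a piecewise affine function of the seeds. Finally, we realise this function with few neurons.

\subsection{Decomposing the target into simplex splines}

Fix an $e$-simplex $\sigma$, a polynomial $p$ on its affine hull, and an integer $r\geq\deg p$. Call an $e$-simplex contained in $\sigma$ \emph{certified} if $p$, written as a form of degree $r$ in the barycentric coordinates of that simplex, has no negative coefficient.

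\begin{lemma}[Flag Lemma]\label{lem:flag}
The polynomial $p$ is flag-positive on $\sigma$ if and only if $\sigma$ is a finite union of certified simplices.
\end{lemma}

\begin{IEEEproof}
The case $e=0$ is trivial, so let $e\geq1$. For a flag $\chi$, let $y_1,\ldots,y_e$ be the coordinates with origin $x$ and basis $v_1,\ldots,v_e$, and put $y_0=1$. Then $y_i\circ\chi=t_1\cdots t_i$. The set $\Sigma_\delta=\chi([0,\delta]^e)$ is the simplex
$$
1\geq y_1/\delta\geq\cdots\geq y_e/\delta^e\geq0.
$$
Its barycentric coordinates $\lambda_0,\ldots,\lambda_e$ satisfy
\begin{equation}
y_i=\delta^i\Lambda_i,\qquad\Lambda_i=\lambda_i+\cdots+\lambda_e.\label{eq:Lam}
\end{equation}
For a nonzero affine function $\ell=\sum_{i=0}^e\ell_iy_i$, let $j$ be the first index with $\ell_j\neq0$. Then
\begin{equation}
\ell\circ\chi=t_1\cdots t_j\,q(t),\qquad q(0)=\ell_j\neq0,\label{eq:unit}
\end{equation}
with $q$ a polynomial. So $\ell$ has a constant strict sign in the interior of $\Sigma_\delta$ for small $\delta$. Consequently, an $e$-simplex that meets the interior of every $\Sigma_\delta$ is entered by $\chi$.

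\emph{A finite cover implies flag-positivity.} Let $\chi$ enter $\sigma$. By the last observation, it enters one of the certified simplices of the cover. The barycentric coordinates of that simplex satisfy \eqref{eq:unit} with $q(0)>0$. Hence $p\circ\chi=\sum_{\alpha\in\mathcal A}t^\alpha q_\alpha(t)$ for a finite set $\mathcal A$ of exponents and polynomials with $q_\alpha(0)>0$. If $\alpha$ is minimal in $\mathcal A$, the coefficient of $t^\alpha$ is $q_\alpha(0)$. Every monomial of $p\circ\chi$ is divisible by such a $t^\alpha$. These are therefore its minimal monomials, and their coefficients are positive.

\emph{Flag-positivity implies local certificates.} Let $p$ be flag-positive and let $\chi$ enter $\sigma$. We show that $\Sigma_\delta$ is certified for small $\delta$. For a sequence $I$ of indices $0\leq i_1\leq\cdots\leq i_r\leq e$, put $y_I=\prod_ly_{i_l}$, $\Lambda_I=\prod_l\Lambda_{i_l}$ and $|I|=\sum_li_l$. By \eqref{eq:Lam},
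\begin{equation}
p=\sum_Ic_Iy_I=\sum_Ic_I\delta^{|I|}\Lambda_I.\label{eq:exp}
\end{equation}
The exponent of $t_j$ in $y_I\circ\chi$ is the number of $l$ with $i_l\geq j$. Thus distinct sequences give distinct monomials, and $y_I\circ\chi$ divides $y_{I'}\circ\chi$ exactly when $i_l\leq i'_l$ for all $l$. In that case $\Lambda_I-\Lambda_{I'}$ has nonnegative coefficients in $\lambda$.

If $c_{I'}<0$, then $y_{I'}\circ\chi$ is not minimal. It is divisible by a minimal monomial $y_I\circ\chi$, for which $c_I>0$ and $|I|<|I'|$. Let $K$ be the number of terms in \eqref{eq:exp}. For small $\delta$, the form
$$
K^{-1}c_I\delta^{|I|}\Lambda_I+c_{I'}\delta^{|I'|}\Lambda_{I'}
$$
has nonnegative coefficients. Absorbing each negative term in this way proves the claim.

\emph{Finitely many certificates suffice.} We use the correspondence between ultrafilters and orthonormal frames that is familiar from vector lattices \cite{Panti}, and include the argument. Suppose that $\sigma$ is not a finite union of certified simplices. These are closed, so adding finitely many hyperplanes never completes a cover. Hence some ultrafilter $\cU$ on $\sigma$ contains the complement of every certified simplex and of every hyperplane.

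Let $\xi$ range over $\sigma$, and take all limits along $\cU$. Put $x=\lim\xi$. Given $v_1,\ldots,v_{j-1}$, let $\pi_j(\xi)$ be the projection of $\xi-x$ on their orthogonal complement. It is nonzero on a member of $\cU$, so we may set $v_j=\lim\pi_j/\|\pi_j\|$. This defines a flag $\chi$ with an orthonormal basis.

In its coordinates, $y_1\to0$, $y_j/\|\pi_j\|\to1$ and $y_{j+1}/\|\pi_j\|\to0$. Thus all ratios $y_j/y_{j-1}$ are positive on a member of $\cU$ and tend to zero. It follows that the part of $\sigma$ interior to $\Sigma_\delta$ belongs to $\cU$, for every $\delta$. In particular it is nonempty, so $\chi$ enters $\sigma$. A small $\Sigma_\delta$ is then both certified and a member of $\cU$, which is a contradiction.
\end{IEEEproof}

\begin{lemma}[Mixture Lemma]\label{lem:mix}
If a presentation of $P$ satisfies \emph{(C1)} and \emph{(C2)}, then $P$ is a $k$-mixture. If it also satisfies \emph{(C3)}, the mixture can be chosen connected.
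\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:flag} to each charged $\sigma$ with $r=k-\dim\sigma$. By (F1), there is a subdivision $\cK'$ in which each charged simplex lies in a certified simplex of the same dimension. Let $\cK''$ be the barycentric subdivision of $\cK'$. For $\gamma\in\cK''$, let $b_\gamma$ be the barycentre of its carrier in $\cK'$. This point is a vertex of $\gamma$.

Let $\tau\in\cK''$ be charged. The certificate writes $p_\tau$ as a positive combination of products of $k-\dim\tau$ nonzero affine \emph{factors}. Each factor is nonnegative on the carrier of $\tau$ in $\cK'$. A nonnegative affine function on a simplex that vanishes at the barycentre vanishes identically. Hence, for every face $\gamma$ of $\tau$, including $\tau$ itself:

\smallskip
$(*)$ A factor that is not identically zero on $\gamma$ is positive at $b_\gamma$.
\smallskip

Expand the factors in the barycentric coordinates of $\tau$. No negative coefficient arises, so \eqref{eq:dir} writes $p_\tau\vol_\tau$ as a positive combination of simplex splines. Call these the \emph{terms of $\tau$}. Summing over $\tau$ proves the first statement. Now assume (C3).

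\emph{The terms of one simplex are connected.} By $(*)$, every factor has a positive coefficient on the coordinate of $b_\tau$. So if one variable in a monomial of $p_\tau$ is replaced by that coordinate, the result is again a monomial of $p_\tau$. This changes at most one point of the multiset. Repeating it leads from every term to the one given by a pure power of that coordinate.

\emph{Condition (C3) passes to $\cK''$.} For each $\sigma\in\cK$, choose a simplex $\hat\sigma\in\cK''$ of the same dimension inside $\sigma$. Let $\sigma$ be charged. By Definition~\ref{def:poly}, $p_\sigma$ does not vanish identically on any interior facet of its subdivision. By (F3), all its full-dimensional pieces then lie in one component of $G(\cK'')$. If $\sigma$ is joined to its facet $\gamma$, then $\hat\gamma$ is a facet of one of these pieces, and $p_\sigma$ is not identically zero on $\hat\gamma$. So $\hat\sigma$ and $\hat\gamma$ lie in the same component, and (C3) follows for $\cK''$.

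\emph{Terms of different simplices are connected.} Let $\tau\in\cK''$ be joined to its facet $\gamma$, and put $r=k-\dim\tau$. Let $Y_\gamma$ consist of the vertices of $\gamma$ and $r$ further copies of $b_\gamma$. This multiset has $k$ points and depends only on $\gamma$.

By $(*)$, we have $p_\tau(b_\gamma)>0$. This value is the coefficient of the $r$th power of the coordinate of $b_\gamma$. So some term of $\tau$ contains $Y_\gamma$. If $\gamma$ is charged, then $p_\gamma(b_\gamma)>0$ by $(*)$, and some term of $\gamma$ contains $Y_\gamma$ too. All terms containing $Y_\gamma$ are adjacent.

An uncharged simplex is joined only to charged simplices of which it is a facet. Each path of $G(\cK'')$ between charged simplices thus yields a path between their terms.
\end{IEEEproof}

\subsection{Constructing a piecewise affine function}

Let $B\subseteq[0,1]^{k-1}$ be a full-dimensional convex polytope, which is a point if $k=1$. In this subsection, the seed $(u,z)$ is uniform on $B\times[0,1]$.

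A \emph{move} from an affine map $A:B\to\real^d$ is a pair $(h,c)$. Here $c\in\real^d$, and the \emph{height} $h$ is an affine function on $B$ that is nonnegative and not identically zero. The move leads to the map $A+hc$. Its \emph{trace} is the distribution of $A(u)+sc$, where $(u,s)$ is uniform on $\{u\in B,\ 0\leq s\leq h(u)\}$.

The reverse move $(h,-c)$ from $A+hc$ has the same trace. \emph{Scaling} a move by $\theta>0$ replaces it by $(\theta h,c/\theta)$. This changes neither its trace nor the map to which it leads.

A \emph{sweep} is a sequence of moves $(h_t,c_t)$, $1\leq t\leq T$, through maps $A_0,\ldots,A_T$, such that $\sum_th_t=1$. It has \emph{lag} $g$ if any $g$ consecutive heights have a sum that is strictly positive on $B$. Put $H_t=h_1+\cdots+h_t$ and $\ell_t=z-H_t(u)$, with $H_0=0$. The function of the sweep is
\begin{equation}
\phi(u,z)=A_0(u)+\sum_{t=1}^Tc_t\bigl(\relu(\ell_{t-1})-\relu(\ell_t)\bigr).\label{eq:sweep}
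\end{equation}

\begin{lemma}[Sweep Lemma]\label{lem:sweep}
The regions $R_t=\{H_{t-1}\leq z\leq H_t\}$ partition $B\times[0,1]$ up to null sets. The probability of $R_t$ is the mean of $h_t$ on $B$. The function $\phi$ maps the uniform distribution on $R_t$ to the trace of move $t$.
\end{lemma}

\begin{IEEEproof}
The first two claims follow from $0=H_0\leq\cdots\leq H_T=1$. On $R_t$ we have $\phi=A_{t-1}(u)+sc_t$, where $s=z-H_{t-1}(u)$. The change of variables $(u,z)\mapsto(u,s)$ preserves volume.
\end{IEEEproof}

Scaling lets us choose the probabilities of the traces. The remaining constraint is that the heights add up to a constant. The next two lemmas meet it by adding moves that are later reversed.

\begin{lemma}[Token Lemma]\label{lem:token}
Let $B$ be a simplex. Every connected $k$-mixture with $M$ terms is the output distribution of a sweep over $B$ with $T\leq(4k+2)M$ and lag $4k+2$.
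\end{lemma}

\begin{IEEEproof}
Let $\beta_1,\ldots,\beta_k$ be the barycentric coordinates of $B$. View $A=\sum_i\beta_ia_i$ as a placement of $k$ tokens at $a_1,\ldots,a_k$. The move $(\beta_i,a'-a_i)$ carries token $i$ to $a'$. The set $\{0\leq s\leq\beta_i(u)\}$ is a $k$-simplex, whose vertices are mapped to $a_1,\ldots,a_k,a'$. The trace is therefore the simplex spline of these points.

Traversing a spanning tree gives a walk through all terms with at most $2M$ visits. At the start of a visit to $X_j$, the tokens occupy $k$ of its points and one point is free. Move each token to the free point and back. Then, with at most one further move, bring the tokens to the $k$ points shared with the next term of the walk. All these moves have trace $S_{X_j}$.

Let $n_{ij}\geq2$ count the moves of token $i$ during visits to $X_j$. Scale each of them by $w_j/n_{ij}$. The heights used at $X_j$ now add up to $\sum_iw_j\beta_i=w_j$. Thus we have a sweep, and by Lemma~\ref{lem:sweep} its output is $\sum_jw_jS_{X_j}$. A visit has at most $2k+1$ moves and moves every token. This gives the bounds on $T$ and on the lag.
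\end{IEEEproof}

For histograms, $B$ can be the cube itself. The cells of a rectangular grid can be listed so that consecutive cells share a facet, by traversing successive slices in alternating order.

\begin{lemma}[Snake Lemma]\label{lem:snake}
Let $C_1,\ldots,C_M$ be such a list for a grid on $[0,1]^d$. Let $w_1,\ldots,w_M>0$ have sum one. There is a sweep over $B=[0,1]^{d-1}$, with $T\leq6M$ and lag $12$, that maps the uniform distribution on each slab
$$
w_1+\cdots+w_{j-1}\leq z\leq w_1+\cdots+w_j
$$
to the uniform distribution on $C_j$.
\end{lemma}

\begin{IEEEproof}
On reaching $C_j$, the current map $A$ will be an affine bijection from $B$ onto the facet $E$ shared with $C_{j-1}$. We must pass to a bijection onto the facet $E'\neq E$ shared with $C_{j+1}$. For the first and last cells, take $E$ and $E'$ opposite.

Let $v$ be the vector that translates $E$ to the opposite facet. If this facet is $E'$, use the move $(1,v)$ scaled by $w_j$.

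Otherwise, $A^{-1}(E\cap E')=\{h=0\}$, where $h$ is $u_i$ or $1-u_i$ for some $i$. Write $A=A^\circ+hv'$, where $A^\circ$ does not depend on $u_i$. The points of $C_j$ are $A^\circ(u)+\alpha v'+\beta v$ with $\alpha,\beta\in[0,1]$. Apply $(h,v)$ and then $(h,-v')$. The two traces are uniform on the halves $\{\beta\leq\alpha\}$ and $\{\alpha\leq\beta\}$ of the cell. The resulting map $A^\circ+hv$ is a bijection onto $E'$. Call this pair of moves the \emph{turn about $h$}.

In $C_j$, first make the turn about $1-h$ and reverse it, scaling these four moves by $w_j/4$. Then make the turn about $h$, scaling its two moves by $w_j/2$. The heights add up to $w_j(1-h)+w_jh=w_j$, so the corresponding regions fill the $j$th slab. Each turn gives equal mass to its two halves, so the image is uniform. Any $12$ consecutive moves include all the moves of some cell.
\end{IEEEproof}

\subsection{Constructing a ReLU neural network}

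A univariate spline with $T$ knots can be realised by $O(\sqrt T)$ neurons \cite{DDFHP}. The breaks of \eqref{eq:sweep} lie on hyperplanes that do not cross inside the domain. This is enough to obtain the same saving.

\begin{lemma}[Block Lemma]\label{lem:block}
On $B\times[0,1]$, the function of a sweep with $T$ moves and lag $g$ is realised by a network of depth $2$ and size $T+k-1+d$. It is also realised by a network of depth $3$ and size $O(\sqrt{kdT}+dg+k)$.
\end{lemma}

\begin{IEEEproof}
For depth $2$, use the hidden neurons $\relu(u_i)=u_i$ and $\relu(\ell_t)$, $0\leq t<T$. The term $\relu(\ell_T)$ is zero on the domain.

For depth $3$, note that $\relu(\ell)=(\ell+|\ell|)/2$. Each coordinate of $\phi$ is therefore an affine function plus a linear combination of $|\ell_1|,\ldots,|\ell_T|$. Divide $1,\ldots,T$ into consecutive blocks of length $m\geq g$, the last possibly shorter. We treat the odd-numbered and the even-numbered blocks separately. Let $I_1,I_2,\ldots$ be the blocks of one parity.

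\emph{First hidden layer.} Let $t$ be the last index of $I_i$ and $t'$ the first index of $I_{i+1}$. Since $m\geq g$, we have $H_t<H_{t'}$ on $B$. Put $y_i=z-(H_t+H_{t'})/2$. For small $\delta>0$, the \emph{strip} $\{|y_i|\leq2\delta\}$ lies strictly between the graphs of $H_t$ and $H_{t'}$. For each strip, take $k+3$ neurons with the arguments
\begin{gather*}
y_i-\tfrac{\delta}{k}(u_1+\cdots+u_j),\quad0\leq j\leq k-1,\\
y_i-\delta,\qquad y_i-2\delta,\qquad y_i+2\delta.
\end{gather*}
Let $V$ be the span of these neurons, over all $i$, and of the affine functions. It has three properties.

(a) The first $k+1$ arguments form a basis of the affine functions of $(u,z)$. So $V$ contains a function that is zero for $y_i\leq0$ and equals any prescribed affine function for $y_i\geq\delta$.

(b) $V$ contains the tent $\relu(2\delta-|y_i|)$, since it equals $\relu(y_i+2\delta)-2\relu(y_i)+\relu(y_i-2\delta)$.

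(c) The zero sets of all the arguments are graphs over $B$, each lying weakly above or below every other. Every continuous function that is affine between consecutive graphs, and beyond the extreme ones, lies in $V$. Indeed, its pieces on the two sides of a graph differ by a multiple of the corresponding argument. These multiples can be removed one at a time, from the bottom up.

\emph{Second hidden layer.} Consider a sum with one index from each block,
\begin{equation}
F=\sum_ia_i|\ell_{t_i}|,\qquad t_i\in I_i,\quad a_i\geq0.\label{eq:F}
\end{equation}
By (a), some $f_0\in V$ equals $(-1)^ia_i\ell_{t_i}$ on $\{y_{i-1}\geq\delta,\ y_i\leq0\}$ for every $i$. For the first and last blocks, the undefined inequality is omitted.

On strip $i$ we have $\ell_{t_i}>0>\ell_{t_{i+1}}$. Hence $(-1)^if_0\geq0$ there, except possibly where $0\leq y_i\leq\delta$. The tent is at least $\delta$ on that part. For each $i$, add to $f_0$ a large positive multiple of $(-1)^i$ times the $i$th tent. This gives $f\in V$ with $(-1)^if\geq0$ on the whole of strip $i$.

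On strip $i$, the function $F$ is affine and $|f|=(-1)^if$. Between strips $i-1$ and $i$, we have $|f|=a_i|\ell_{t_i}|$, and the other terms of $F$ are affine. The same holds in the two outer regions. By (c), $F-|f|\in V$. Since $|f|=2\relu(f)-f$, we conclude that
$$
F-2\relu(f)\in V.
$$
So the whole sum \eqref{eq:F} costs one neuron in the second layer.

\emph{Counting.} Split the terms of an output coordinate by the parity of the block, the position within the block, and the sign of the coefficient. This gives at most $4m$ sums of the form $\pm F$. What remains is a combination of first-layer neurons and affine functions. It is bounded, so one neuron with a large bias passes it through the second layer.

The first layer needs $k$ neurons to pass the seed, and at most $(k+3)T/m$ for the strips of both parities. The size is thus at most
$$
k+(k+3)T/m+d(4m+1)+d.
$$
Take $m=g+\lceil\sqrt{kT/d}\rceil$.
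\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:size}]
Sorting the first $k-1$ seeds gives a uniform point of the simplex $B=\{0\leq u_1\leq\cdots\leq u_{k-1}\leq1\}$, independent of the last seed. There are sorting networks with $O(\log k)$ rounds of comparisons \cite{AKS}. Each round takes one ReLU layer of width $O(k)$, because $\max(a,b)=a+\relu(b-a)$. No sorting is needed for $k\leq2$. Compose with the networks given by Lemmas~\ref{lem:token} and~\ref{lem:block}.
\end{IEEEproof}

\begin{IEEEproof}[Sufficiency in Theorems~\ref{th:main} and~\ref{th:bounded}]
For Theorem~\ref{th:main}, combine Lemma~\ref{lem:mix} with Theorem~\ref{th:size}.

For Theorem~\ref{th:bounded}, Lemma~\ref{lem:mix} writes $P$ as a $k$-mixture with some number $M$ of terms. Join consecutive terms by changing one point at a time, which adds at most $kM$ terms. Give the new terms a total weight $\eta$, and rescale the old ones. The resulting mixture is connected and has at most $(k+1)M$ terms, so its size in Theorem~\ref{th:size} does not depend on $\eta$. It is within $\eta$ of $P$ in total variation. Both distributions lie in a fixed bounded set, so the Wasserstein distance also tends to zero with $\eta$.
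\end{IEEEproof}

\begin{IEEEproof}[Upper bounds in Theorem~\ref{th:hist}]
Lemmas~\ref{lem:snake} and~\ref{lem:block}, with $k=d$ and $M=n^d$, give the bounds for depths $2$ and $3$.

To remove the factor $d$, we use only the one- and two-dimensional cases. For $2\leq j\leq d$, apply the two lemmas to the planar $n\times n^{j-1}$ grid with equal masses. This gives a network $\psi_j$ of depth $3$ and size $O(n^{j/2})$. From one seed, generate a variable $z_d$ with an $n^d$-tiled histogram distribution on $[0,1]$, at a cost of $O(n^{d/2})$. With the other seeds $u_2,\ldots,u_d$, compute
$$
(x_j,z_{j-1})=\psi_j(u_j,z_j),\qquad j=d,\ldots,2,
$$
and put $x_1=z_1$.

If $z_j$ is uniform on one of its $n^j$ tiles, then $x_j$ and $z_{j-1}$ are independent and uniform on tiles of lengths $n^{-1}$ and $n^{-(j-1)}$. By induction, conditioned on the tile of $z_d$, the point $(x_1,\ldots,x_d)$ is uniform on a cell of side $1/n$. This is a bijection between tiles and cells, so the masses of $z_d$ can be chosen to give any histogram.

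The networks have total size $\sum_{j\leq d}O(n^{j/2})=O(n^{d/2})$. Passing at most $d$ values through $O(d)$ layers costs $O(d^2)$ more neurons. This is $O(n^{d/2})$, since $n\geq2$.
\end{IEEEproof}

\section{The Converse Part: Necessity and Lower Bounds}\label{sec:conv}

The following theorem shows that the square root in Theorems~\ref{th:size} and~\ref{th:hist} cannot be improved at any depth, even for a typical target.

\begin{theorem}\label{th:conv}
Let $P_1,\ldots,P_M$ be linearly independent distributions on $\real^d$. For almost every probability vector $w$, each network of size $N$ that generates $\sum_jw_jP_j$ from $k$ seeds satisfies
$$
N(N+k+1)\geq M-1.
$$
If its depth is at most $2$, then $N(k+d+1)\geq M-1$.
\end{theorem}

Take the $P_j$ uniform on the $n^d$ cells, and $k=d$. Since $N\geq d$, we obtain $3N^2\geq n^d-1$. At depth $2$, we obtain $(2d+1)N\geq n^d-1$. This completes Theorem~\ref{th:hist}. Likewise, for fixed $k$ and $d$, almost every connected mixture of $M$ given linearly independent simplex splines needs $\Theta(\sqrt M)$ neurons.

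The proof counts parameters, as is done for splines in \cite{DDFHP,YLW}.

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Boxes determine finite signed measures. So there are boxes $Q_1,\ldots,Q_M$ for which the matrix $(P_j(Q_i))$ is invertible. Fix the layer widths, and let $\theta\in\real^W$ list the weights and biases. We claim that the map
$$
\theta\mapsto\bigl((\phi_\theta\#U_k)(Q_i)\bigr)_{i\leq M}
$$
is semialgebraic.

Split the part of $\phi_\theta^{-1}(Q_i)$ in the cube according to the set of neurons with positive input. Each piece is defined by a bounded number of linear inequalities, with coefficients polynomial in $\theta$. Its closure has a triangulation with a bounded number of simplices, whose volumes are given by determinants. The statement that its volume equals a given number is thus a first-order formula over the reals. The Tarski--Seidenberg theorem proves the claim.

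Semialgebraic maps do not increase dimension \cite[Ch.~2]{BCR}. If $W<M-1$, this architecture therefore reaches only a null set of vectors $w$. There are countably many architectures. Finally, $W=\sum_im_i(m_{i-1}+1)$ is at most $N(N+k+1)$, and at most $N(k+d+1)$ when $L\leq2$.
\end{IEEEproof}

It remains to show that (C1)--(C3) are necessary. The next lemma completes Theorem~\ref{th:main}.

\begin{lemma}[Structure Lemma]\label{lem:struct}
If $P$ is a $k$-mixture or is generated from $k$ seeds, then $P$ is polyhedral, and each presentation of $P$ satisfies \emph{(C1)} and \emph{(C2)}. In the second case, each presentation also satisfies \emph{(C3)}.
\end{lemma}

\begin{IEEEproof}
In both cases, $P$ is the image of Lebesgue measure on a set $D\subset\real^k$ under a continuous piecewise affine map $\phi$. For a mixture, $D$ is a disjoint union of simplices of volumes $w_j$. For a network, it is the cube. The support of $P$ is $\phi(D)$, a finite union of polytopes.

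Take any triangulation $\cK$ of $\phi(D)$. By (F2), $\phi$ is simplicial from some triangulation of $D$ to a subdivision $\cK'$ of $\cK$. Each $k$-simplex $\Delta$ of $D$ contributes a positive multiple of \eqref{eq:dir}, with $\tau=\phi(\Delta)$. Hence
$$
P=\sum_{\tau\in\cK'}q_\tau\,\vol_\tau,
$$
where each nonzero $q_\tau$ is a form of degree $k-\dim\tau$ in the barycentric coordinates of $\tau$, with nonnegative coefficients. So $P$ is polyhedral.

The complex of any presentation triangulates the support, so we may now take it as $\cK$. Compare the two expressions for $P$ on the relative interior of $\tau\in\cK'$, with carrier $\sigma$. We find that $q_\tau=p_\sigma$ if $\dim\tau=\dim\sigma$, and $q_\tau=0$ otherwise. This gives (C1). It also covers each charged $\sigma$ by certified simplices, so Lemma~\ref{lem:flag} gives (C2).

Now let $D$ be the cube. For a $k$-simplex $\Delta$, let $\sigma(\Delta)$ be the carrier of $\phi(\Delta)$. By the comparison above, it has the same dimension as $\phi(\Delta)$, and the $\sigma(\Delta)$ are precisely the charged simplices. Let $F$ be a facet of $\Delta$, and let $\gamma$ be the carrier of $\phi(F)$. We claim that $\gamma$ equals $\sigma(\Delta)$ or is joined to it in $G(\cK)$.

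This is clear if $\phi(F)=\phi(\Delta)$. Otherwise, $\phi(F)$ is the facet of $\phi(\Delta)$ opposite a vertex of multiplicity one. The coordinate of that vertex has exponent zero in \eqref{eq:dir}. So the contribution of $\Delta$, and with it $p_{\sigma(\Delta)}$, is positive on the relative interior of $\phi(F)$. Also, $\gamma$ is a face of $\sigma(\Delta)$ of codimension at most one. The claim follows.

If $\Delta$ and $\Delta'$ share a facet, the claim puts $\sigma(\Delta)$ and $\sigma(\Delta')$ in one component of $G(\cK)$. Now (F3) gives (C3).
\end{IEEEproof}

Convergence in Wasserstein distance or in total variation implies weak convergence. Together with Lemma~\ref{lem:struct}, the last lemma therefore completes Theorem~\ref{th:bounded}.

\begin{lemma}[Limit Lemma]
Let $P$ be a weak limit of distributions generated from $k$ seeds by networks of size at most $N$. Then $P$ is a $k$-mixture.
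\end{lemma}

\begin{IEEEproof}
Such a network splits the cube into at most $2^N$ polytopes on which it is affine, each with at most $N+2k$ facets. Triangulating them writes its output as a $k$-mixture whose number of terms is bounded in terms of $N$ and $k$.

Pass to a subsequence along which this number is constant and the weights converge. Regard each multiset as a list of points. We may also assume that each list $X$ either converges, or satisfies $\|X\|\to\infty$ and $X/\|X\|\to X'\neq0$.

In the first case, $S_X$ converges weakly to the simplex spline of the limit. In the second case, $S_{X'}(\{0\})=0$, because a nonzero affine map on a simplex vanishes only on a null set. Hence $\|\sum_i\lambda_ix_i\|\to\infty$ for almost every $\lambda$, and the mass that $S_X$ gives to any bounded set tends to zero. A weakly convergent sequence is tight, so the weight of such a term tends to zero. The limit $P$ is thus a mixture of the terms of the first kind.
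\end{IEEEproof}

\section{Concluding remarks}\label{sec:conc}

We have described the distributions that ReLU networks generate from uniform seeds, together with their limits at bounded size, and found the least number of seeds for each. We have also found the optimal order of the size for histograms, and for generic connected mixtures in fixed dimensions.

Several questions remain. The Flag Lemma gives no bound on the number of simplices, and no bound can depend only on the dimension and the degree. Indeed, the densities proportional to $x^2-xy^2+y^4+\eta$ on the unit square are generated from six seeds for every $\eta>0$, but by Theorem~\ref{th:bounded} the required size diverges as $\eta\to0$. We do not know at what rate. We also do not know whether depth $2$, which suffices for all targets when $k\leq2$ and for all histograms, suffices in general. Finally, our methods rely on the polyhedral shape of the seed and leave Gaussian seeds open.

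\end{document}
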